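# The price of parallelism in time for particle smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle smoothers can be made parallel in time by stitching independently drawn particles, at a cost quadratic in their number. We determine how much parallelism a given budget can buy when the model is accessed only by simulating transitions and evaluating transition densities and potentials. We consider $T$-step models whose transition densities, relative to known proposals, are at most $\Omega$, and whose likelihood obeys a standard stability bound with constant $\kappa$. No mixing is assumed. Let $\Omega$ be large and $T\kappa=\Omega^{o(1)}$. We prove that the worst-case number of parallel rounds needed to draw an approximate smoothing trajectory with $\Omega^R$ queries is exactly $T$ for $0<R<1$, exactly $\lceil(\sqrt{8T+9}-3)/2\rceil\approx\sqrt{2T}$ for $1<R<2$, and one for $R>2$. The bootstrap filter attains the first value, a particle filter with delayed weights the second, and de-Sequentialized Monte Carlo the third. In this setting, no algorithm can therefore go below about $\sqrt{2T}$ rounds while avoiding the quadratic cost of stitching.

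**Keywords:** Sequential Monte Carlo; Parallel methods; Particle smoothing; Query complexity; Lower bounds

## 1 Introduction

A state-space model describes a hidden Markov chain through noisy observations. Once these are fixed, the posterior law of the hidden trajectory, or smoothing distribution, is

$$
\mathbb Q(dx_{1:T})=\frac1{L_T}\prod_{t=1}^T P_t(dx_t\mid x_{t-1})\,h_t(x_t). \tag{1}
$$

Here the $P_t$ are transition kernels, the potentials $h_t\ge0$ are the observation densities, and $L_T$ is the likelihood. We take $x_0$ to be known, since a random initial state can be absorbed in $P_1$.

The bootstrap particle filter (Gordon et al., 1993) approximates (1) by simulating transitions and resampling. It takes $T$ consecutive steps, however many processors are available. The de-Sequentialized Monte Carlo method (dSMC) of Corenflos et al. (2022) instead draws particles from proposals $\nu_t$ at all times at once, and stitches them along a binary tree. Its span, or parallel running time, is logarithmic in $T$.

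Its authors point out two costs. Independent proposals perform poorly when successive states are strongly dependent, and each stitch involves a matrix of $N\times N$ weights. They suggest pathwise proposals as a remedy for the first, and a better choice of which pairs to evaluate as a remedy for the second.

The aim of this article is to decide whether these costs belong to dSMC or to the problem. We allow any algorithm that simulates transitions and evaluates densities, and we ask how few rounds of parallel calls it can use on a given budget. The answer depends on a bound $\Omega$ on the transition densities relative to the proposals. When $\Omega$ is large compared with the horizon and the stability constant, it is a staircase with three steps, which we compute exactly.

### 1.1 Related work

Parallel scans give logarithmic span for linear Gaussian and finite-state models (Särkkä and García-Fernández, 2021; Hassan et al., 2021). Brady et al. (2026) apply them to a grid of particles, again with all pairwise weights. The dSMC method is an instance of divide-and-conquer SMC (Lindsten et al., 2017; Kuntz et al., 2021). These works provide algorithms and error bounds. We know of no earlier lower bound relating work and span for smoothing in general state spaces.

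Closest to our algorithms is the segmented particle filter of Chan et al. (2016), which runs filters on separate segments and joins them by importance weights. Pairing independent draws with a few earlier particles goes back to Lin et al. (2005). The idea of preparing short walks in parallel and joining them in sequence, in about $\sqrt T$ rounds, is due to Das Sarma et al. (2011, 2013) for random walks on graphs. Nanongkai et al. (2011) prove a matching lower bound in a distributed model, where the obstacle is the bandwidth of a network.

Our first lower bound is a form of the classical hardness of pointer chasing (Nisan and Wigderson, 1993; Mahmoody et al., 2013). The quadratic bound needs a further argument, because simulation lets an algorithm follow any pointer at unit cost. Lower bounds for parallel sampling with other oracles appear in Anari et al. (2024), Kou and Wang (2026) and Dogariu (2026).

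### 1.2 Contributions

Section 2 defines the query model and states the trade-off. Section 3 gives the algorithms, including a filter that needs about $\sqrt{2T}$ rounds at a cost linear in $\Omega$. It also shows that, under our assumptions, a number of particles linear in $\Omega$ suffices for dSMC. Section 4 proves the lower bounds, and shows that a $\sqrt T$ barrier remains when the proposals are the exact smoothing marginals. Section 5 discusses the limits of these results.

## 2 The trade-off between work and span

### 2.1 Models and queries

Let $\nu_1,\dots,\nu_T$ be known probability measures on the state space, from which we can sample. Write $L_t=\mathbb E[\prod_{s\le t}h_s(X_s)]$, where $X$ is the chain with kernels $P_t$ started at $x_0$. We set $L_0=1$ and assume $L_T>0$.

**Definition 2.1.** Given $\Omega,\kappa\ge1$, a model is *admissible* if:

- **(A1)** $P_t(dx'\mid x)=p_t(x,x')\,\nu_t(dx')$ with $p_t\le\Omega$;
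- **(A2)** $\mathbb E[\prod_{r=s}^t h_r(X_r)\mid X_s=x]\le\kappa L_t/L_{s-1}$ for all $x$ and $1\le s\le t\le T$.

Condition (A2) is the stability bound of Andrieu et al. (2018). It holds with $\kappa=1$ for every model *without observations*, meaning $h_t\equiv1$. Neither condition forces the chain to forget its past. For a product kernel in $d$ coordinates, $\Omega$ is typically exponential in $d$.

Each model comes with a simulator $F_t$, such that $F_t(x,U)\sim P_t(\cdot\mid x)$ when the seed $U$ follows a known law.

**Definition 2.2.** A *move* query $(t,x,u)$ returns $x'=F_t(x,u)$ and $h_t(x')$. A *weight* query $(t,x,x')$ returns $p_t(x,x')$ and $h_t(x')$. A randomized algorithm uses $D$ *rounds* and $W$ queries if it makes at most $W$ queries in $D$ batches, each chosen from the answers to earlier batches. It knows the state space, $x_0$, the $\nu_t$, the seed laws, $T$, $\Omega$ and $\kappa$. It is *$\epsilon$-accurate* if, for every state space and admissible model, its output has a law within $\epsilon$ of $\mathbb Q$ in total variation.

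The algorithm chooses states and seeds freely. The definition thus covers common random numbers, fixed-point iterations of the simulator, and any adaptive choice of pairs to stitch. Lower bounds on rounds and queries are also lower bounds on span and work.

### 2.2 Main results

Put

$$
T_D=\frac{D(D+3)}2,\qquad D^*(T)=\min\{D\ge0:T_D\ge T\}=\Big\lceil\frac{\sqrt{8T+9}-3}2\Big\rceil .
$$

**Theorem 2.1.** *Fix $\epsilon\in(0,1/2]$ and $R>0$ with $R\notin\{1,2\}$. Let the integer $\Omega$ tend to infinity, with $\log(T\kappa)=o(\log\Omega)$. For all large $\Omega$, the least number of rounds of an $\epsilon$-accurate algorithm making at most $\Omega^R$ queries is*

$$
\begin{cases}T&\text{if }R<1,\\ D^*(T)&\text{if }1<R<2,\\ 1&\text{if }R>2.\end{cases}
$$

This follows from two non-asymptotic results.

**Theorem 2.2 (Lower bounds).** *Let $\Omega\ge64$ be an integer. Suppose that an algorithm uses $D$ rounds and $W$ queries and that, for every admissible model without observations, its output is within $1/2$ of the law of $X_T$ in total variation. Then:*

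1. *$W\ge\Omega\,(T-D)/140$;*
2. *if $D\ge1$ and $T>T_D$, then $W\ge\dfrac{\Omega^2}{5000}\Big\lceil\dfrac{T-T_D}{D}\Big\rceil$.*

**Theorem 2.3 (Upper bounds).** *Let $\epsilon\in(0,1]$ and $N=\lceil4T\Omega\kappa^3/\epsilon^2\rceil$. There are $\epsilon$-accurate algorithms using:*

1. *$T$ rounds and $T\lceil2T\kappa/\epsilon^2\rceil$ queries;*
2. *$D^*(T)$ rounds and $TN$ queries;*
3. *one round and $TN^2$ queries;*
4. *$\ell+\lceil\log_2T\rceil$ rounds and $TN+\lceil T/\ell\rceil\lceil\Omega\kappa^2\rceil N$ queries, for any integer $1\le\ell\le T$.*

*Each also returns an unbiased estimate $\hat L$ of $L_T$ with $\mathbb E|\hat L/L_T-1|\le\epsilon$.*

*Proof of Theorem 2.1.* The first three algorithms make $\Omega^{o(1)}$, $\Omega^{1+o(1)}$ and $\Omega^{2+o(1)}$ queries, respectively. By Theorem 2.2, zero rounds never suffice, fewer than $T$ rounds require $\Omega/140$ queries, and fewer than $D^*(T)$ rounds require $\Omega^2/5000$ queries. ∎

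Without observations, the bounds match with no relation assumed between $T$ and $\Omega$.

**Corollary 2.1.** *Let $\Omega\ge64$ be an integer and $T\ge2$. Consider algorithms that use $D\ge1$ rounds and are $1/4$-accurate on admissible models without observations. Up to a factor $O(\log^2T)$, their least number of queries is*

$$
T\Omega\quad\text{if }D^*(T)\le D\le T/2,\qquad\qquad T\Omega+\frac{T\Omega^2}{D}\quad\text{if }T_D\le T/2 .
$$

*Proof.* Combine Theorem 2.2 with Proposition 3.3 below. ∎

## 3 Smoothers with few rounds

### 3.1 The error of successive sampling steps

Following Corenflos et al. (2022), define the stitching weights $\omega_t(x,x')=p_t(x,x')h_t(x')$ and the measures

$$
\gamma_{a:b}(dx_{a:b})=\nu_a(dx_a)\prod_{t=a+1}^bP_t(dx_t\mid x_{t-1})h_t(x_t),\qquad \nu_0=\delta_{x_0}.
$$

Then $\gamma_{0:T}$ is $L_T\mathbb Q$ with $x_0$ prepended, and $\gamma_{a:b}=\omega_c\cdot(\gamma_{a:c-1}\otimes\gamma_{c:b})$ for $a<c\le b$.

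For a finite measure $\mu$, let

$$
S_N(\mu)=\frac{\mu(1)}N\sum_{n=1}^N\delta_{\xi^n},
$$

where the $\xi^n$ are independent draws from $\mu/\mu(1)$, and set $S_N(0)=0$.

Each of our algorithms inserts such sampling steps into a formula for $\gamma_{0:T}$. Since $\mathbb E S_N(\mu)=\mu$, and separate factors use independent draws, the resulting measure $\hat\gamma$ has mean $\gamma_{0:T}$. The algorithm returns $\hat L=\hat\gamma(1)$ and a path drawn from $\bar\gamma=\hat\gamma/\hat L$, with $\bar\gamma$ arbitrary if $\hat L=0$. For any set $A$ of paths,

$$
|\mathbb E\bar\gamma(A)-\mathbb Q(A)|=\big|\mathbb E[(1-\hat L/L_T)\,\bar\gamma(A)]\big|\le\mathbb E|\hat L/L_T-1| .
$$

So it suffices to control the likelihood estimate. Huggins and Roy (2019) use a related reduction for sequential algorithms.

Multiplying the $h_t$ by constants changes neither the draws nor $\hat L/L_T$. We therefore assume in the proofs that $L_t=1$ for all $t$. Let $\beta_t(x)=\mathbb E[\prod_{s>t}h_s(X_s)\mid X_t=x]$. Conditions (A1) and (A2) then give

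$$
h_t,\ \ \beta_t,\ \ h_t\beta_t,\ \ \gamma_{a:b}(1)\ \le\ \kappa,\qquad \omega_t\le\Omega\kappa,\qquad\gamma_{0:t}(1)=1. \tag{2}
$$

List the sampling steps as $i=1,\dots,n$, with step $i$ applying $S_{N_i}$ to $\mu_i$. Let $\mathcal F_i$ be generated by the first $i$ steps, and put $M_i=\mathbb E[\hat L\mid\mathcal F_i]$. This martingale is computed by deleting all later sampling operators. Hence there is an $\mathcal F_{i-1}$-measurable function $\Psi_i\ge0$ with

$$
M_{i-1}=\mu_i(\Psi_i),\qquad M_i=S_{N_i}(\mu_i)(\Psi_i).
$$

**Lemma 3.1.** *If $\sum_i\mathbb E[\mu_i(1)\|\Psi_i\|_\infty]/N_i\le\epsilon^2/2$, then $\mathbb E|\hat L-1|\le\epsilon$.*

*Proof.* We have

$$
\operatorname{Var}(M_i\mid\mathcal F_{i-1})\le\frac{\mu_i(1)\,\mu_i(\Psi_i^2)}{N_i}\le\frac{\mu_i(1)\|\Psi_i\|_\infty}{N_i}\,M_{i-1}.
$$

If $M_{i-1}=0$ then $M_i=0$. Otherwise, $\log z\le z-1$ gives

$$
\mathbb E[M_i\log M_i\mid\mathcal F_{i-1}]-M_{i-1}\log M_{i-1}\le\frac{\operatorname{Var}(M_i\mid\mathcal F_{i-1})}{M_{i-1}} .
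$$

Summing from $M_0=1$ yields $\mathbb E[\hat L\log\hat L]\le\epsilon^2/2$. Pinsker's inequality concludes. ∎

The bootstrap filter starts from $\delta_{x_0}$ and repeats $\hat\gamma\leftarrow h_t\cdot S_{N_0}(\hat\gamma\otimes P_t)$. Here $\mathbb E\mu_t(1)=1$ and $\Psi_t=h_t\beta_t\le\kappa$. Taking $N_0=\lceil2T\kappa/\epsilon^2\rceil$ proves part 1 of Theorem 2.3.

### 3.2 A particle filter with delayed weights

Divide time into the blocks $\{T_{k-1}+1,\dots,T_k\}$ for $k=1,\dots,D^*(T)$, cutting the last one at $T$. Block $k$ contains at most $k+1$ times. The filter below restarts from the proposal at the beginning of each block, and corrects for this only at the end of the block.

> **Algorithm 1: Delayed-weight filter**
>
> Set $\hat\gamma\leftarrow\delta_{x_0}$. For each block $\{a,\dots,b\}$ in turn:
>
> 1. Set $\hat\gamma\leftarrow S_N(\hat\gamma\otimes\nu_a)$.
> 2. For $t=a+1,\dots,b$, set $\hat\gamma\leftarrow h_t\cdot S_N(\hat\gamma\otimes P_t)$.
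> 3. Set $\hat\gamma\leftarrow\omega_a(x_{a-1},x_a)\cdot\hat\gamma$.

**Proposition 3.1.** *Algorithm 1 satisfies part 2 of Theorem 2.3.*

*Proof.* Step 1 attaches $N$ past trajectories to $N$ independent starting points. The resampling and moves of step 2 do not depend on these past trajectories, so all blocks can carry out step 2 at the same time.

Draw all starting points at the outset. In round $r$, every unfinished block makes its $r$-th move. In round $k$, also draw the past trajectories for block $k$, and query the weights of the $N$ resulting pairs. This only requires block $k-1$ to be complete. At the end of round $k$, each particle of block $k$ inherits the past trajectory and the weight of its starting point, which completes that block. The schedule uses $D^*(T)$ rounds and $N$ queries per time step.

In step 1 we have $\Psi=\omega_a\beta_a\le\Omega\kappa$ and $\mathbb E\mu(1)=1$. In step 2 we have $\Psi=\omega_ah_t\beta_t\le\Omega\kappa^2$ and $\mathbb E\mu(1)=\gamma_{0:a-1}(1)\gamma_{a:t-1}(1)\le\kappa$. The sum in Lemma 3.1 is thus at most $T\Omega\kappa^3/N\le\epsilon^2/2$. ∎

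### 3.3 Stitching along a tree

Now use blocks of length $\ell$, the last possibly shorter, together with the block $\{0\}$.

> **Algorithm 2: Blocked dSMC**
>
> 1. Set $\hat\gamma_{0:0}=\delta_{x_0}$. In every other block $\{a,\dots,b\}$, in parallel, set $\hat\gamma_{a:a}=S_N(\nu_a)$ and then $\hat\gamma_{a:t}=h_t\cdot S_N(\hat\gamma_{a:t-1}\otimes P_t)$ for $t=a+1,\dots,b$.
> 2. Combine adjacent intervals along a balanced binary tree, by one of two rules.
>    - *Full stitch:* $\hat\gamma_{a:b}=S_N\big(\omega_c\cdot(\hat\gamma_{a:c-1}\otimes\hat\gamma_{c:b})\big)$.
>    - *Sampled stitch:* $\hat\gamma_{a:b}=\omega_c\cdot S_{N'}(\hat\gamma_{a:c-1}\otimes\hat\gamma_{c:b})$, with $N'=\lceil\Omega\kappa^2\rceil N$.

With $\ell=1$ and full stitches, this is dSMC with proposals $\nu_t$ and multinomial resampling.

**Proposition 3.2.** *With $\ell=1$ and full stitches, Algorithm 2 satisfies part 3 of Theorem 2.3. With sampled stitches, it satisfies part 4.*

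*Proof.* When $\ell=1$, every weight involves two initial draws at adjacent times. All of them can be queried in one round, using at most $TN^2$ queries. With sampled stitches, the blocks take $\ell-1$ rounds and at most $TN$ queries. There are then $\lceil T/\ell\rceil$ stitches on at most $1+\lceil\log_2T\rceil$ levels, each making $N'$ queries.

For the error, order the steps so that each node is treated after its left subtree and then its right subtree. Consider a step on an interval starting at $a>0$. The times before $a$ are covered by completed nodes. Let $\Lambda$ be the product of their measures and of the weights at the junctions between them. It is independent of the draws in the current interval, and $\mathbb E\Lambda(1)=\gamma_{0:a-1}(1)=1$. Put

$$
\phi(x_a)=\int\omega_a(x_{a-1},x_a)\,\Lambda(dx_{0:a-1})\le\Omega\kappa\,\Lambda(1).
$$

If $a=0$, read $\phi=\Lambda(1)=1$. Nothing to the right of the current interval has been sampled yet, so the steps are as follows.

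| Step | $\mu$ | $\Psi$ | Bound on $\mathbb E\mu(1)$ |
|---|---|---|---|
| Start of a block | $\nu_a$ | $\phi\,\beta_a$ | $1$ |
| Move to time $t$ | $\hat\gamma_{a:t-1}\otimes P_t$ | $\phi\,h_t\beta_t$ | $\kappa$ |
| Full stitch | $\omega_c\c\!\cdot(\hat\gamma_{a:c-1}\otimes\hat\gamma_{c:b})$ | $\phi\,\beta_b$ | $\kappa$ |
| Sampled stitch | $\hat\gamma_{a:c-1}\otimes\hat\gamma_{c:b}$ | $\phi\,\omega_c\beta_b$ | $\kappa^2$ |

By (2) and independence, $\mathbb E[\mu(1)\|\Psi\|_\infty]$ is at most $\Omega\kappa^3$ in the first three rows and $\Omega^2\kappa^5$ in the last. There are at most $2T$ steps, so the sum in Lemma 3.1 is at most $2T\Omega\kappa^3/N\le\epsilon^2/2$. ∎

**Remark 3.1.** A sampled stitch must anticipate two junctions, its own and the one at its left end, and each costs a factor $\Omega$. Algorithm 1 never has more than one junction pending, which explains its linear cost.

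**Remark 3.2.** Resampling can be done with prefix sums and binary searches. The arithmetic work is then within a logarithmic factor of the stated query bounds, and the span per round or tree level is logarithmic in the number of particles.

### 3.4 Models without observations

**Proposition 3.3.** *Let $h_t\equiv1$, $\epsilon\in(0,1)$ and $n=\lceil\Omega\log(T/\epsilon)\rceil$. Accuracy $\epsilon$ is achievable with $D^*(T)$ rounds and $Tn$ queries. For $1\le D\le T$, it is also achievable with $D$ rounds and $Tn+\lceil T/D\rceil n^2$ queries.*

*Proof.* In each block $\{a,\dots,b\}$, draw $n$ points $X_a^i$ from $\nu_a$ and $n$ uniform variables $U^i$ on $[0,1]$. Extend each point to time $b$ by simulation. Given the state $x$ at time $a-1$, select the first $i$ with $\Omega U^i\le p_a(x,X_a^i)$.

This is rejection sampling with acceptance probability $1/\Omega$. With infinitely many points per block, the concatenated path would have law $\mathbb Q$. The probability that $n$ points fail in some block is at most $T(1-1/\Omega)^n\le\epsilon$.

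The blocks and schedule of Algorithm 1 give the first claim. For the second, use blocks of length $D$, simulate for $D-1$ rounds, and query all pairs at all junctions in the last round. ∎

## 4 Lower bounds

### 4.1 A game on permutations

Let $\pi_1,\dots,\pi_K$ be independent uniform permutations of $[\Omega]=\{1,\dots,\Omega\}$. Write $\Pi_j=\pi_j\circ\dots\circ\pi_1$, with $\Pi_0$ the identity.

A randomized player submits two kinds of request over $D$ rounds. An *evaluation* $(j,a)$ returns $\pi_j(a)$. A *test* $(j,a,b)$ returns only whether $\pi_j(a)=b$. With the answers of round $r$, the player also receives the whole of $\pi_r$ as a *gift*. At the end it outputs a pair $(k,b)$ with $k\ge J$, and it wins if $b=\Pi_k(1)$.

**Lemma 4.1.** *Let $\Omega\ge64$ and $D<J\le K$. A player making at most $W_1$ evaluations and $W_2$ tests wins with probability at most*

$$
\frac2\Omega+\frac{32}{\Omega\,(J-D)}\Big(W_1+\frac{66W_2}\Omega\Big).
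$$

The proof is in Appendix A.

### 4.2 The cost of saving a round

*Proof of Theorem 2.2, part 1.* We may assume $D<T$. Take the state space $[\Omega]$, uniform proposals, $x_0=1$, and deterministic transitions $X_t=\pi_t(X_{t-1})$. This model is admissible, and one evaluation answers any query. The algorithm outputs $\Pi_T(1)$ with probability at least $1/2$. Lemma 4.1 with $J=K=T$ gives

$$
\frac12\le\frac1{32}+\frac{32W}{\Omega\,(T-D)},
$$

which implies the claim. ∎

The same obstruction appears with additive Gaussian noise.

**Corollary 4.1.** *Fix $s>0$ and $0<\rho<\frac12\log(1+s)$. Consider the chains $X_t=f_t(X_{t-1})+\xi_t$ in $\mathbb R^d$, with independent standard Gaussian $\xi_t$ and measurable $f_t$ satisfying $\|f_t\|^2\le sd$. There is $c>0$ such that the following holds for large $d$ and $T\le e^{cd}$. Sampling $X_T$ to accuracy $1/4$ for all these chains, in $D$ rounds, requires at least $e^{\rho d}(T-D)/140$ evaluations of the $f_t$.*

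*Proof.* Put $M=\lceil e^{\rho d}\rceil$. By the coding theorem for the Gaussian channel (Gallager, 1968, Chapter 7), there is $c>0$ with the following property. For large $d$ there are vectors $v_1,\dots,v_M$ with $\|v_a\|^2\le sd$, and a decoder $g$ with $\mathbb P(g(v_a+\xi_1)\ne a)\le e^{-2cd}$ for every $a$.

Take permutations of $[M]$, and set $f_1\equiv v_{\pi_1(1)}$ and $f_t(x)=v_{\pi_t(g(x))}$ for $t\ge2$. Then $g(X_T)=\Pi_T(1)$ with probability at least $3/4$. Decoding the output of the algorithm therefore wins the game with probability at least $1/2$, and we conclude as above. ∎

### 4.3 The cost of going below $\sqrt{2T}$ rounds

We now construct a model in which moves do not act as evaluations. The state space is $\{1,\dots,m\Omega\}$ and the proposals are uniform. Independently for each $t\ge1$, let $\sigma_t$ assign *labels* in $[\Omega]$ to the states, uniformly at random subject to each label being used $m$ times. Set $\sigma_0(x_0)=1$ and

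$$
p_t(x,x')=\Omega\,\mathbb 1\{\sigma_t(x')=\sigma_{t-1}(x)\},\qquad h_t\equiv1. \tag{3}
$$

The only state at time $0$ is $x_0$. Seeds are uniform on $[m]$, and the $F_t(x,\cdot)$ are independent uniform bijections from $[m]$ onto the support of $p_t(x,\cdot)$. Every such model is admissible, and its chain keeps label $1$ at all times.

Call a pair $(t,x)$ a *point*. A point becomes *seen* when it is first mentioned in a query or in the output, or returned by a move. In the *ideal interaction*, two rules apply:

- An unseen point mentioned by the algorithm receives an independent uniform label.
- A move not queried before returns a uniformly chosen unseen point at the next time, which inherits the label of its parent.

In each round, the first rule is applied before the second. Repeated moves return the same point, and weight queries are answered by (3).

**Lemma 4.2.** *Suppose that an algorithm makes at most $W$ queries and outputs at most two points. If $m=64(2W+2)^2$, the real and ideal interactions, including the labels of seen points, can be coupled to agree with probability at least $31/32$.*

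The proof is in Appendix B.

In the ideal interaction, moves arrange the seen points in trees, each carrying a single label. The *birth time* of a tree is the time of its root. A point mentioned in round $r$ lies at depth at most $r-1$ in its tree. Consequently,

$$
\text{two trees compared in round } r \text{ have birth times at most } r \text{ apart.} \tag{4}
$$

The proof below disguises each label according to the birth time of its tree, rather than the current time. Moves then reveal nothing, and weight queries become tests.

*Proof of Theorem 2.2, part 2.* Partition time into consecutive *cells*. Cell $0$ is $\{0\}$, and cell $k\ge1$ has length $\min(k,D)$. Let $J$ and $K$ be the cells containing $T-D$ and $T$. Cell $D$ ends at time $D(D+1)/2=T_D-D$, so

$$
J-D=\lceil(T-T_D)/D\rceil\ge1 .
$$

We describe a player that reproduces the ideal interaction. It gives each new root an independent uniform *name* in $[\Omega]$, and gives $x_0$ the name $1$. Define the label of a tree with name $b$, born in cell $k$, to be $\Pi_k^{-1}(b)$. Whatever the permutations and the past, each new label is uniform, as required. The player answers moves by choosing unseen points itself.

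Consider a weight query in round $r$. It compares two trees with names $a$ and $b$, born in cells $i\le k$ respectively. There are three cases.

- If $k=i$, the labels agree exactly when $a=b$.
- If $k=i+1$, they agree exactly when $\pi_k(a)=b$. This is one test.
- If $k\ge i+2$, cell $k-1$ lies strictly between the two birth times. By (4), its length is at most $r-1<D$, and so $k\le r$. The answer follows from the gifts $\pi_1,\dots,\pi_r$.

The player thus uses $D$ rounds, no evaluations and at most $W$ tests.

The point output by the algorithm has depth at most $D$. Its tree was therefore born no earlier than $T-D$, in a cell $k\ge J$. The player outputs $k$ and the name of this tree, and it wins exactly when the label is $1$. In the real interaction the label is $1$ with probability at least $1/2$. Lemmas 4.1 and 4.2 give

$$
\frac12-\frac1{32}\le\frac1{32}+\frac{2112\,W}{\Omega^2(J-D)} .
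$$

Hence $W\ge\Omega^2(J-D)/5000$. ∎

### 4.4 Exact marginals as proposals

In model (3), the proposals are far from the smoothing marginals. The next result shows that perfect marginal proposals remove neither obstruction. Its proof is in Appendix C.

**Proposition 4.1.** *Let $T\ge2$ and let $\Omega\ge64$ be an integer. Suppose that an algorithm using $D$ rounds and $W$ queries is $1/2$-accurate on the admissible models without observations in which $X_t\sim\nu_t$ for every $t\ge1$.*

1. *If $W\le\Omega/4$, then $D\ge T-1$.*
2. *If $W\le\Omega^{2-\delta}$ with $\delta\in(0,1]$, and $\Omega$ is large enough in terms of $\delta$ alone, then $D\ge\sqrt{\delta T}/4$.*

## 5 Discussion

In the regime of Theorem 2.1, there are only three useful budgets. The bootstrap filter cannot be sped up at all for much less than $\Omega$ queries. A budget of about $\Omega$ brings the number of rounds down to about $\sqrt{2T}$, and nothing more is gained until the budget is about $\Omega^2$. The quadratic cost of dSMC is therefore optimal in its exponent, and no rule for choosing which pairs to evaluate improves that exponent in the worst case.

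These are worst-case statements about black-box models. The quadratic bound uses a kernel with no geometric structure, although its states take only $O(\log(\Omega W))$ bits. Known structure can evade it. With additive Gaussian noise, for example, $N$ evaluations of the drift determine all $N^2$ transition densities. For such models we prove only the lower bound of Corollary 4.1.

Two questions remain open. With observations, our non-asymptotic upper and lower bounds differ by a factor polynomial in $T$ and $\kappa$, and we do not know the exact joint dependence. Also, the chains in our lower bounds remember their past over the whole horizon, and it would be useful to know how the staircase changes under a bound on the mixing time. Finally, the results here are theoretical, and we have not tested Algorithm 1 numerically.

## Appendix A. Proof of Lemma 4.1

Fix the player's randomness. Put $q=\lfloor\Omega/16\rfloor$, so that $\Omega/32\le q\le\Omega/16$. View $\pi_j$ as a set of *edges* $(a,\pi_j(a))$, one in each row and each column of $[\Omega]^2$. The *path from $a$* consists of the edges $(\Pi_{j-1}(a),\Pi_j(a))$.

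**A referee.** We introduce a referee that reveals more than is requested. It handles the requests of a round one at a time, in decreasing order of $j$. It keeps a record of *exposed* edges and *excluded* pairs, according to three rules.

1. For an evaluation $(j,a)$, it exposes the edge in row $a$.
2. For a test $(j,a,b)$, it does nothing if the pair is already excluded, or if row $a$ or column $b$ has an exposed edge. Otherwise, if row $a$ contains $q$ excluded pairs, it exposes the edge in that row. Failing this, if column $b$ contains $q$ excluded pairs, it exposes the edge in that column. Failing both, it *checks* the pair, exposing it if it is an edge and excluding it if not.
3. As soon as more than $2q$ edges of $\pi_j$ are exposed, it exposes all the others, one at a time.

The gift is exposed at the end of the round. The record determines every answer, and no row or column ever contains more than $q$ excluded pairs.

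Given the record, the permutations are independent. Each is uniform among the *consistent* ones, which contain its exposed edges and avoid its excluded pairs.

**Unexposed edges are hard to guess.** Suppose that row $a$ of $\pi_j$ has no exposed edge, and that rule 3 is not in progress on $\pi_j$. We claim that, for every $b$,

$$
\mathbb P(\pi_j(a)=b\mid\text{record})\le2/\Omega. \tag{5}
$$

Take a consistent permutation with $\pi_j(a)=b$. Choose a row $a'\ne a$ with no exposed edge, such that neither $(a,\pi_j(a'))$ nor $(a',b)$ is excluded. There are at least $\Omega-1-4q\ge\Omega/2$ choices. Exchanging the images of $a$ and $a'$ gives a consistent permutation. From it we recover $a'$ as the preimage of $b$, and hence also the original permutation. This proves (5).

It follows that, if the path from $a$ has an unexposed edge among its first $j$, then for every $b$,

$$
\mathbb P(\Pi_j(a)=b\mid\text{record})\le2/\Omega, \tag{6}
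$$

provided that rule 3 is not in progress on $\pi_1,\dots,\pi_j$. Indeed, let the first unexposed edge lie in $\pi_g$. Its row is known from the record. Condition on $\pi_{g+1},\dots,\pi_j$ and apply (5) to $\pi_g$.

**Few edges are exposed.** Let $E$ count the exposures made under rules 1 and 2. By (5), successful checks contribute at most $2W_2/\Omega$ in expectation. At most $2W_2/q$ rows and columns reach $q$ excluded pairs. Therefore

$$
\mathbb E E\le W_1+66W_2/\Omega. \tag{7}
$$

Rule 3 multiplies the count by at most $\Omega/(2q)\le16$. So there are at most $16E$ exposures apart from gifts.

**Progress along the path.** Let $\Gamma$ be the path from $1$. Let $G_r$ be the largest $j$ such that the first $j$ edges of $\Gamma$ are exposed after round $r$. The record determines $G_r$. We have $G_0=0$, and the gifts ensure that $G_r\ge r$.

Call an exposure in $\pi_j$ during round $r$ *early* if $G_{r-1}<j-1$. Gifts are never early. At an early exposure, the referee has not yet touched $\pi_1,\dots,\pi_{j-1}$ in the current round, so one of the first $j-1$ edges of $\Gamma$ is unexposed. By (6), given the record including the new edge, that edge lies on $\Gamma$ with probability at most $2/\Omega$. The number $Y$ of edges of $\Gamma$ exposed early thus satisfies

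$$
\mathbb EY\le32\,\mathbb EE/\Omega .
$$

Every edge of $\Gamma$ with index between $G_{r-1}+2$ and $G_r$ was exposed early, in round $r$ or before. Summing over $r$ gives $G_D\le D+Y$. By Markov's inequality,

$$
\mathbb P(G_D\ge J)\le\frac{32\,\mathbb EE}{\Omega\,(J-D)} .
$$

When $G_D<J$, the conditional probability of winning is at most $2/\Omega$ by (6). Together with (7), this proves the lemma. ∎

## Appendix B. Proof of Lemma 4.2

Apart from $x_0$, at most $V=2W+2$ points become seen. Reveal their labels one at a time, in each round treating the points mentioned before the points returned.

Given the interaction so far and the labels of seen points, each $\sigma_t$ is uniform among its possible completions. This is because the observed simulator values have the same probability under every completion.

A newly mentioned point therefore takes each label with probability at least $(m-V)/(m\Omega)$. Its label is within $V/m$ of uniform in total variation.

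Given the labels, a new move is uniform over at least $m-V$ states. It returns a seen point with probability at most $V/(m-V)$. Otherwise, by symmetry, it returns a uniform unseen point, and this point has the label of its parent.

Coupling these at most $V$ steps in turn, the probability of any disagreement is at most $V^2/(m-V)\le1/32$. ∎

## Appendix C. Proof of Proposition 4.1

Use model (3) for $t\ge2$, and let $P_1$ be the uniform law, simulated by returning the seed. Then $X_t\sim\nu_t$ for all $t\ge1$. Queries at $t=1$ carry no information and can be omitted.

Keep only the output points at times $1$ and $T$. Their labels agree with probability at least $1/2$. The proof of Lemma 4.2 applies unchanged, so in the ideal interaction they agree with probability at least $15/32$.

**Part 1.** If $D<T-1$, the two output points lie in different trees. Consider the run in which every comparison between different trees is answered with weight zero. This run is independent of the labels, and it coincides with the true run unless one of the compared pairs has equal labels. Counting the output pair as well, the probability of success is at most $(W+1)/\Omega<15/32$, a contradiction.

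**Part 2.** Part 1 rules out $D=0$. Repeat the reduction of Section 4.3 with the cells $\{kD+1,\dots,(k+1)D\}$ for $k\ge0$. By (4), compared trees are born in equal or adjacent cells, so no gifts are needed.

We obtain a player that makes at most $W$ tests and outputs $(a,k,b)$ with $k\ge J:=\lceil T/D\rceil-2$. It succeeds if $\Pi_k(a)=b$. Put $n=\lfloor J/(4D)\rfloor$, and suppose for a contradiction that $n\ge2/\delta$.

Use the referee of Appendix A, but let it handle even indices $j$ first and odd indices second in each round. This divides the game into $2D$ half-rounds. The bounds (5)–(7) do not depend on the order.

Put $Q=\lfloor528W/\Omega\rfloor$, which is at most $2q$ for large $\Omega$. By (7), $\mathbb P(E>Q)\le1/8$. On the event $E\le Q$, rule 3 is never used.

Fix $a\in[\Omega]$, and let $\Gamma$ be the path from $a$. Call an exposure in $\pi_j$, with $1<j<J$, *isolated* if the edge lies on $\Gamma$ and both its neighbours on $\Gamma$ are still unexposed.

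Consider one of the first $Q$ exposures, say of an edge $e$ in $\pi_j$. Condition on the record including $e$, and on which earlier exposed edges lie on $\Gamma$. The conditional law of the permutations is uniform on the compatible configurations. We claim that the exposure is isolated with conditional probability at most $2/\Omega$.

Take a configuration in which it is isolated, and write $a_i=\Pi_i(a)$. Choose another path $(a'_i)$ whose edges in $\pi_{j-1}$, $\pi_j$ and $\pi_{j+1}$ are unexposed. Replace the edges of these two paths in $\pi_{j-1}$ and $\pi_{j+1}$ by

$$
(a_{j-2},a'_{j-1}),\quad(a'_{j-2},a_{j-1}),\quad(a_j,a'_{j+1}),\quad(a'_j,a_{j+1}).
$$

At least $\Omega-Q-4q\ge\Omega/2$ choices avoid all excluded pairs. Each gives a compatible configuration, because $\Gamma$ changes only in three edges and none of the old or new ones was exposed before $e$. The operation is injective, since the second path is recovered as the one through $e$. This proves the claim.

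Whether earlier exposures were isolated is determined by the conditioning. Hence the probability of $n$ isolated exposures among the first $Q$ is at most

$$
\binom Qn\Big(\frac2\Omega\Big)^n\le(1056\,\Omega^{-\delta})^n .
$$

Suppose now that the first $J$ edges of $\Gamma$ are all exposed, and list the half-round in which each was exposed. The entries lie in $\{1,\dots,2D\}$, and neighbouring entries differ. A stretch with no interior local minimum increases and then decreases, so it has at most $4D-1$ entries. Every $4D$ consecutive edges thus include an isolated exposure, and there are at least $n$ in total.

Take a union bound over $a$. For large $\Omega$, the probability that $E\le Q$ and some path has its first $J$ edges exposed is at most

$$
\Omega\,(1056\,\Omega^{-\delta})^n\le\Omega^{1-3\delta n/4}\le\Omega^{-1/2}.
$$

If there is no such path, (6) bounds the conditional probability of success by $2/\Omega$. The player therefore succeeds with probability at most $1/8+\Omega^{-1/2}+2/\Omega<15/32$, a contradiction.

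It follows that $n<2/\delta$, and so $J<4D(n+1)<12D/\delta$. Hence $T/D\le J+2<14D/\delta$, which gives $D\ge\sqrt{\delta T}/4$. ∎
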